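# Full-History Information-Transfer Delays in a Cascade Add Like Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

When one system influences another through a relay, the delays on the two links are commonly expected to add up to the end-to-end delay. Here we determine the actual rule for transfer entropy computed with full histories. The decrements of transfer entropy with lag define a spectrum of delays. We consider three stationary processes with finite entropies and finite past–future information, the outer two being conditionally independent given the middle one. We prove that their three delay spectra are related like the eigenvalues of Hermitian matrices $A$, $B$ and $A+B$, with an interlacing correction for lost information. Thus all of Horn's inequalities hold, including for noisy and nonlinear links. For spectra with finitely many delays these are the only constraints: every admissible triple arises from a finite-alphabet cascade, which need not be ergodic. If each delay carries a whole number of bits, binary convolutional codes suffice. We deduce a sharp criterion for onset delays to add, and show that mean delays add whenever the three pairwise information rates agree and are positive.

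## Introduction

A signal in a nervous system usually passes through several stations before it is recorded. A pairwise analysis then reports a delay for every pair of stations, whether or not they are directly connected. To interpret these numbers one must know how the delays of consecutive links combine.

Wibral et al. [1] introduced a transfer entropy functional whose maximum identifies the delay of a single link. They validated it on the pathway from a light source through the retina to the tectum of a turtle, by checking that the two link delays summed to the end-to-end delay. The same sum rule later became the basis of an algorithm for tagging indirect links [2].

A link generally delivers its information over a range of lags, and a relay may mix information that arrived at different times. We therefore ask: **given the transfer entropy curves of two consecutive links, which end-to-end curves are possible?**

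### Transfer Entropy and the Spectrum of Delays

Let $W=(X,Y,Z)$ be jointly stationary, with time index in $\mathbb Z$. Bold letters denote full histories, $\mathbf X_t=(X_s)_{s\le t}$, and $X$ denotes the whole trajectory. Information is measured in bits.

The processes either have finite alphabets or take values in Euclidean spaces. In the second case $H$ is differential entropy, and we require $H(X_0),H(Y_0),H(Z_0),H(W_0)$ to be finite. Throughout we assume

$$E=I\big(\mathbf W_0;(W_t)_{t>0}\big)<\infty. \tag{1}$$

This covers finite-state Markov and hidden Markov models, and stable Gaussian autoregressions with nondegenerate noise. A finite block of $W$ shares at most $2E$ bits with its complement, so all conditional entropies below are finite.

With full histories as states, the functional $TE_{SPO}$ of [1], which extends that of Schreiber [3], becomes

$$T_{XY}(u)=I(Y_t;\mathbf X_{t-u}\mid \mathbf Y_{t-1}),\qquad u\in\mathbb Z. \tag{2}$$

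We call its decrements the *delay spectrum* of $(X,Y)$:

$$\mu(u)=T_{XY}(u)-T_{XY}(u+1)=I(Y_t;X_{t-u}\mid\mathbf Y_{t-1},\mathbf X_{t-u-1})\ge0. \tag{3}$$

This is the momentary information transfer of Pompe and Runge [4] with full histories. Runge [5] observed that it acts as a derivative of $TE_{SPO}$. Related lag profiles are estimated in [6,7].

The chain rule gives $\sum_{u\ge1}T_{XY}(u)\le E$, and exchanging $X$ and $Y$ reflects $\mu$ about zero. Hence $\mu$ is a finite measure with finite first moment, and $T_{XY}(u)=\mu[u,\infty)$. Its total mass is the mutual information rate, as we verify below.

The *onset* of a spectrum is the smallest point of its support. For a unidirectional link with delay $\delta$ in the sense of [1], $T_{XY}$ is constant for $u\le\delta$. Provided $\mu(\delta)>0$, the onset is $\delta$, and it is the last lag at which $T_{XY}$ is maximal.

We call $W$ a *cascade* if $X$ and $Z$ are conditionally independent given $Y$. This holds whenever $Z$ is a function of $Y$ and of noise independent of $(X,Y)$. We use the following notation:

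| Pair | Spectrum | Total mass |
|---|---|---|
| $(X,Y)$ | $\mu$ | $m$ |
| $(Y,Z)$ | $\nu$ | $n$ |
| $(X,Z)$ | $\lambda$ | $k$ |

Data processing inequalities for directed information and transfer entropy [8,9] bound how much information traverses a chain. To our knowledge, the lag curves that can occur together have not been characterized.

## Results

### A Theorem on the Composition of Delay Spectra

Arrange the information in $\mu$ from slowest to fastest, by setting

$$q_\mu(s)=\max\{u:\mu[u,\infty)>s\}\quad(0<s<m),\qquad S_\mu(x)=\int_0^xq_\mu(s)\,ds .$$

Suppose $0<k\le\min(m,n)$. Fix $N\ge1$ and put $\varepsilon=k/N$. Cut the slowest $k$ bits of $\mu$ into $N$ equal slices and record the mean delay of each. Do the same for the fastest $k$ bits:

$$\alpha_i^+=\frac1\varepsilon\int_{(i-1)\varepsilon}^{i\varepsilon}q_\mu(s)\,ds,\qquad
\alpha_i^-=\frac1\varepsilon\int_{(i-1)\varepsilon}^{i\varepsilon}q_\mu(m-k+s)\,ds. \tag{4}$$

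Define $\beta^\pm$ from $\nu$ in the same way. For $\lambda$ the two lists coincide, and we call the result $\gamma$.

Lists are in decreasing order unless stated otherwise, and inequalities between lists are entrywise. Let $\mathcal H_N$ be Horn's family of index triples [10]. It is recalled in the Methods, together with the four published results (H1)–(H4) that we use.

**Theorem 1.** *Let $\mu,\nu,\lambda$ be finite nonnegative measures on $\mathbb Z$ with finite first moments and masses $m,n,k>0$. Consider the following statements.*

*(a) They are the delay spectra of a cascade satisfying the standing assumptions.*

*(b) $k\le\min(m,n)$, and for every $N$ and every $(P,Q,R)\in\mathcal H_N$,*

$$\sum_{i\in R}\gamma_i\le\sum_{i\in P}\alpha_i^++\sum_{i\in Q}\beta_i^+,\qquad
\sum_{i\notin R}\gamma_i\ge\sum_{i\notin P}\alpha_i^-+\sum_{i\notin Q}\beta_i^-. \tag{5}$$

*(c) $k\le\min(m,n)$, and for every $N$ there are Hermitian $N\times N$ matrices $A,B$ with*

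$$\alpha^-\le\operatorname{eig}A\le\alpha^+,\qquad\beta^-\le\operatorname{eig}B\le\beta^+,\qquad\operatorname{eig}(A+B)=\gamma. \tag{6}$$

*Then (a) implies (b), and (b) is equivalent to (c). If the measures have finite support, all three statements are equivalent. The cascade can then be given finite alphabets, but need not be ergodic.*

*If the measures are integer-valued, it suffices to check $N=k$. In that case $Y$ can be taken to consist of independent fair bits, with $X$ and $Z$ sliding-window parities of $Y$.*

When $m=n=k$, the upper and lower lists agree. The three lists of delays are then exactly the eigenvalues of $A$, $B$ and $A+B$.

### Proof of Theorem 1

**Outline.** The joint entropy of three histories is a submodular function of their three end times. We show that its Legendre transform satisfies the rhombus inequalities that define the *hives* of Knutson and Tao. The transform lives on a pentagon, three of whose edges carry the three spectra. Two triangles inside the pentagon yield the two halves of (5).

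This proves (a) ⇒ (b). The implication (b) ⇒ (c) is (H4), and (c) ⇒ (b) follows from (H1). The constructions proving the remaining claims are given in the Methods.

**Entropy of three histories.** Let $h=H(W_0\mid\mathbf W_{-1})$, and define the entropy rates $h_X,h_{XY},\dots$ similarly. For $s\le\min(a,b,c)$ put

$$g(a,b,c)=H\big(X_{(s,a]},Y_{(s,b]},Z_{(s,c]}\mid\mathbf W_s\big)+sh .$$

By the chain rule this does not depend on $s$. Raising all three arguments by one increases $g$ by $h$. Since conditional mutual information is nonnegative, $g$ is submodular:

$$g(p\vee p')+g(p\wedge p')\le g(p)+g(p'),$$

where $\vee,\wedge$ are the coordinatewise maximum and minimum.

Define $g_{XY}(a,b)$ analogously for the pair $(X,Y)$, and put

$$\varphi_\mu(a,b)=\sum_u\mu(u)\max(a,b-u).$$

**Lemma 1.** *In a cascade $k\le\min(m,n)$. Moreover, there is a submodular $G:\mathbb Z^3\to\mathbb R$ with*

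$$G(a+1,b+1,c+1)=G(a,b,c)+m+n-k \tag{7}$$

*and, up to additive constants,*

$$\begin{aligned}
\inf_cG&=\varphi_\mu(a,b)+(n-k)b,\\
\inf_aG&=\varphi_\nu(b,c)+(m-k)b,\\
\inf_bG&=\varphi_\lambda(a,c)+(m-k)a+(n-k)c .
\end{aligned} \tag{8}$$

*Proof.* Let $\pi_Z=h-h_{XY}$, and define $\pi_X,\pi_Y$ symmetrically. For $c\le\min(a,b)$, taking $s=c$ and using stationarity gives

$$g(a,b,c)-c\pi_Z=g_{XY}(a,b)-I\big(X_{(0,a-c]},Y_{(0,b-c]};\mathbf Z_0\mid\mathbf X_0,\mathbf Y_0\big). \tag{9}$$

As $c\to-\infty$, the mutual information increases to a limit that is at most $E$ and does not depend on $a,b$.

For every $c$ we also have

$$g(a,b,c)-g(a,b,c-1)=H(Z_0\mid\mathbf Z_{-1},\mathbf X_{a-c},\mathbf Y_{b-c}).$$

As $c\to-\infty$ this decreases to $H(Z_0\mid\mathbf Z_{-1},X,Y)$. Because (9) converges, we conclude that

$$\pi_Z=H(Z_0\mid\mathbf Z_{-1},X,Y). \tag{10}$$

Thus $g-c\pi_Z$ is nondecreasing in $c$, with infimum $g_{XY}+\text{const}$. The same holds for the other two coordinates.

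Applied to a pair, the argument for (10) gives $H(Y_0\mid\mathbf Y_{-1},X)=h_{XY}-h_X$. Therefore $m=T_{XY}(-\infty)=h_X+h_Y-h_{XY}$, and similarly for $n$ and $k$. It follows that

$$g_{XY}(a,b)=\varphi_\mu(a,b)+(h_X-m)a+(h_Y-m)b+\text{const}. \tag{11}$$

Indeed, both sides increase by $h_Y-T_{XY}(b-a)$ from $(a,b-1)$ to $(a,b)$, and by $h_{XY}$ along the diagonal.

So far we have not used the cascade property. It allows us to delete $X$ from (10), which gives $\pi_Z=h_Z-n$. Symmetrically $\pi_X=h_X-m$, and consequently

$$\pi_Y=h-h_{XZ}=h_Y-m-n+k.$$

Deleting $Y$ from (10) instead gives $\pi_Z\le h_Z-k$. Hence $k\le n$, and symmetrically $k\le m$.

Now put $G=g-a\pi_X-b\pi_Y-c\pi_Z$. Substituting these values into (11) and its two analogues yields (8), and (7) follows from $h-\pi_X-\pi_Y-\pi_Z=m+n-k$. ∎

**From submodularity to Horn's inequalities.** The next step uses no probability.

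**Lemma 2.** *Let $\mu,\nu,\lambda$ be measures as in Theorem 1, with $k\le\min(m,n)$. If a submodular $G$ satisfies (7) and (8), then (5) holds.*

*Proof.* For real $x,z$ put $y=m+n-k-x-z$ and

$$F(x,z)=\inf_{a,b,c\in\mathbb Z}\,[G(a,b,c)-ax-by-cz].$$

*Boundary values.* For $0\le x\le m$,

$$S_\mu(x)=\inf_{b\in\mathbb Z}\Big[bx+\sum_u\mu(u)(u-b)_+\Big].$$

To see this, note that the bracket is at least $bx+\int_0^x(q_\mu-b)=S_\mu(x)$. Equality holds at $b=q_\mu(x)$ when $0<x<m$, and in the limit $b\to\pm\infty$ at the endpoints. Consequently

$$\inf_{a,b}\,[\varphi_\mu(a,b)-ax-b(m-x)]=S_\mu(x)-\sum_uu\,\mu(u).$$

Together with (8) this gives, up to additive constants,

$$F(x,0)=S_\mu(x),\qquad F(0,z)=S_\nu(n-z),\qquad F(m-k+t,\,n-t)=S_\lambda(t), \tag{12}$$

for $x\in[0,m]$, $z\in[0,n]$ and $t\in[0,k]$.

These three segments contain all vertices of the pentagon

$$\{0\le x\le m,\quad 0\le z\le n,\quad x+z\le m+n-k\}.$$

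Since $F$ is concave and bounded above by $G(0,0,0)$, it is finite on the whole pentagon.

*Rhombus inequalities.* By (7), we may set $b=0$ in the infimum defining $F$. Let $x\le x'$ and $z\le z'$. Take any trial point $(a,c)$ for $F(x,z')$ and any trial point $(a',c')$ for $F(x',z)$. Use their coordinatewise minimum for $F(x,z)$ and their maximum for $F(x',z')$.

The sum of the $G$ terms does not increase, by submodularity. The sum of the subtracted terms does not decrease, because

$$\min(a,a')\,x+\max(a,a')\,x'\ge ax+a'x',$$

and likewise for $c$. Hence $F(x,z)+F(x',z')\le F(x,z')+F(x',z)$.

Setting $a=0$ or $c=0$ instead gives the same inequality in the coordinates $(y,z)$ or $(x,y)$. Write $v_1=(1,0)$, $v_2=(0,-1)$ and $v_3=v_1+v_2$. The three inequalities say that

$$F(p+tw+sv)-F(p+tw)\le F(p+sv)-F(p)\qquad(s,t\ge0) \tag{13}$$

whenever $\{v,w\}$ is $\{v_1,-v_2\}$, $\{v_1,v_3\}$, $\{v_2,v_3\}$, or the negative of one of these pairs.

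*Two triangles.* Consider a triangle with vertices $p$, $p+kv_2$, $p+kv_3$ inside the pentagon. By (13), the restriction of $F$ to its grid of mesh $\varepsilon$ is a hive. By (H2), the lists of slopes along its sides in the directions $v_1,v_2,v_3$ are the eigenvalues of some $A,B,A+B$.

First take $p=(0,n)$, and compare the sides with (12) using (13).

- The $v_2$ side has slopes $\beta^+$.
- The $v_1$ side is the segment from $(0,0)$ to $(k,0)$, translated by $-(n-k)v_2$. Its slopes satisfy $\alpha'\le\alpha^+$.
- The $v_3$ side, translated by $(m-k)v_1$, is the edge carrying $\lambda$. Its slopes satisfy $\gamma'\ge\gamma$.

Horn's inequalities for $(\alpha',\beta^+,\gamma')$ now give the first half of (5).

Next take $p=(m-k,k)$.

- The $v_1$ side has slopes $\alpha^-$.
- The $v_2$ side, translated by $-(m-k)v_1$, has slopes $\beta^-$. Its own slopes satisfy $\beta''\ge\beta^-$.
- The $v_3$ side is the edge carrying $\lambda$, translated by $(n-k)v_2$. Its slopes satisfy $\gamma''\le\gamma$.

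Subtracting Horn's inequalities for $(\alpha^-,\beta'',\gamma'')$ from the trace identity gives the second half of (5). ∎

**Remarks.** (i) When the link delays are positive, every realization is a feed-forward system. Suppose $\mu$ and $\nu$ have onsets $\delta_1,\delta_2\ge1$. The identity $h=h_X+(h_Y-m)+(h_Z-n)$ from the proof of Lemma 1 then reads

$$H(W_0\mid\mathbf W_{-1})=H(X_0\mid\mathbf X_{-1})+H(Y_0\mid\mathbf Y_{-1},\mathbf X_{-\delta_1})+H(Z_0\mid\mathbf Z_{-1},\mathbf Y_{-\delta_2}).$$

The difference between the two sides is a relative entropy. So the transition law of $W$ is the product of the three conditional laws on the right.

(ii) The theorem also covers a common driver $X\leftarrow Y\to Z$ with independent noise on the two branches. In that case $\mu$ is supported on negative lags.

### When Delays Add

**Corollary 1.** *In every cascade, for all integers $u,v$,*

$$T_{XZ}(u+v-1)\le T_{XY}(u)+T_{YZ}(v). \tag{14}$$

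*Suppose $k>0$ and the links have onsets $\delta_1,\delta_2$. Then the end-to-end onset is at least $\delta_1+\delta_2$, with equality if*

$$T_{XY}(\delta_1+1)+T_{YZ}(\delta_2+1)<k. \tag{15}$$

*Conversely, if finitely supported $\mu,\nu$ and $0<k\le\min(m,n)$ violate (15), then some cascade with these data has a strictly later onset.*

Thus the sum rule is guaranteed precisely when the late information on the two links, taken together, is less than the information delivered end to end.

*Proof.* Let $s=T_{XY}(u)$ and $t=T_{YZ}(v)$. Inequality (14) is trivial unless $s+t<k$. In that case take $N$ large, and put $i=\lceil s/\varepsilon\rceil+1$ and $j=\lceil t/\varepsilon\rceil+1$. Then $\alpha_i^+\le u-1$ and $\beta_j^+\le v-1$. Weyl's inequality, which is (5) for singletons, gives $\gamma_{i+j-1}\le u+v-2$. Therefore

$$T_{XZ}(u+v-1)\le(i+j-1)\varepsilon\le s+t+3\varepsilon,$$

and (14) follows as $N\to\infty$.

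By (6), $\gamma_N\ge\delta_1+\delta_2$ for every $N$, which bounds the onset from below. Under (15), inequality (14) gives $T_{XZ}(\delta_1+\delta_2+1)<k$, so the bound is attained.

If (15) fails, pair $q_\mu(s)$ with $q_\nu(k-s)$ for $0<s<k$. In almost every pair, at least one delay exceeds its onset. Realize these finitely many pairs by independent pure delay lines through $Y$. Realize the rest of $\mu$ by lines that end at $Y$, and the rest of $\nu$ by lines that start there. Fractional rates are obtained by the switching construction in the Methods. ∎

**Corollary 2.** *In a cascade with $m=n=k>0$, the means of the normalized spectra satisfy $\bar\lambda=\bar\mu+\bar\nu$. If the standard deviations $\sigma_\mu,\sigma_\nu$ are finite, then*

$$|\sigma_\mu-\sigma_\nu|\le\sigma_\lambda\le\sigma_\mu+\sigma_\nu .$$

*Proof.* The first claim is (6) with $N=1$. For the second, apply the triangle inequality for the Frobenius norm to the traceless parts of $A,B,A+B$, and divide by $\sqrt N$. Along $N=2^j$, the variances of the slice means increase to the variances of the spectra, by martingale convergence. ∎

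### Exactly Solvable Test Cases

**Identical link curves, different end-to-end delays.** In test case (I), $X_t=(X_t^1,X_t^2)$ consists of independent fair bits. For an integer $0\le j\le20$ let

$$Y_t=(X^1_{t-10},\,X^2_{t-30}),\qquad Z_t=(Y^1_{t-10-j}\oplus Y^2_{t-10},\;Y^1_{t-30}).$$

With $D$ the delay operator, the matrices of the two links and of their composition are

$$\begin{pmatrix}D^{10}&0\\0&D^{30}\end{pmatrix},\qquad
\begin{pmatrix}D^{10+j}&D^{10}\\D^{30}&0\end{pmatrix},\qquad
\begin{pmatrix}D^{20+j}&D^{40}\\D^{40}&0\end{pmatrix}.$$

By Lemma 3 in the Methods, each link carries one bit at delay 10 and one at delay 30, whatever the value of $j$. The end-to-end delays are $20+j$ and $60-j$. For $j=7$ they are 27 and 53, and neither is a sum of link delays.

**A forced symmetry.** Test case (II) is an arbitrary cascade with these same link spectra and with $k=2$. We claim that *the possible $\lambda$ are exactly the measures of mass 2 on $\{20,\dots,60\}$ that are symmetric about 40.*

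Each such measure is a mixture of the spectra in test case (I), and so it occurs by the switching construction.

Conversely, take $N$ even in (6). Then $A=20+10J$ and $B=20+10J'$, where $J,J'$ are traceless Hermitian involutions. The matrix $J-J'$ anticommutes with $J+J'$, and its square is $4-(J+J')^2$. Hence the eigenvalues $\theta$ and $-\theta$ of $J+J'$ have equal multiplicity when $|\theta|<2$. The vanishing trace gives the same for $\theta=2$. So $\gamma$ is symmetric about 40 and lies in $[20,60]$. Letting $N\to\infty$ proves the claim.

For example, masses $1,\tfrac12,\tfrac12$ at delays $30,40,60$ are consistent with both corollaries, yet no cascade with these links produces them.

## Discussion

### Timing Signatures of Indirect Interactions

The sum rule of [1,2] is exact for onsets under (15), and for means when the three information rates agree. Test case (I) shows that a purely indirect link can otherwise lack the expected onset signature.

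Without the cascade assumption, any three finitely supported spectra can occur, since each pair can be given its own independent delay lines. A violation of (5) is therefore informative: it proves that $X$ and $Z$ are dependent given $Y$. For finitely supported spectra, Theorem 1 shows that no valid test based on the three exact curves alone rejects more triples.

### Comparison to the Momentary Information Transfer

The peak of the momentary information transfer need not lie at the physical delay [1,5]. Our results agree with this finding, since the physical delay is the left end of the spectrum. The rest of the spectrum nevertheless matters, because it determines which delays are possible after a further link.

### Relation to Earlier Work on Horn's Problem

Horn's conjecture was settled by Klyachko [11] and by Knutson and Tao [12]; see [13,14] for expositions. Our passage from (5) to (6) is an interpolation theorem of Bercovici, Li and Timotin [15]. Averaging a spectrum over equal slices is familiar from Horn's problem in finite factors [16].

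Submodular functions that are linear along the diagonal are Murota's L-convex functions, and (13) is an instance of his conjugacy theory [17]. The identification of hives with M-concave functions is explained in [18]. Hives were attached to triples of lattices by Speyer and Kamnitzer [19,20]; see also [21].

Invariant factors of convolutional encoders are classical [22]. The additivity of means in Corollary 2 parallels that of the index of reversible cellular automata [23].

Our contribution is to show that the entropies of a general cascade have this structure, without linearity or invertibility, and to determine the exact range of the three curves when information is lost.

### Limitations

The theorem concerns exact quantities with full histories. It makes no claim about peaks obtained with short embeddings or finite data.

The converse is proved for finitely supported spectra. Our realizations of noninteger spectra use a random switch and are not ergodic. Those of integer spectra are finitely dependent, and their nonnegative combinations give all finitely supported triples. Requiring ergodicity therefore adds no homogeneous linear inequality between such spectra.

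### Conclusion

Under the standing assumptions, the delay spectra of a cascade obey all of Horn's inequalities in the form (5). When there are finitely many delays, these inequalities and the bound $k\le\min(m,n)$ describe exactly how delays can combine.

## Methods

### Published Results Used in the Proofs

Call a triple of decreasing lists in $\mathbb R^N$ *admissible* if it equals $(\operatorname{eig}A,\operatorname{eig}B,\operatorname{eig}(A+B))$ for some Hermitian $A,B$.

To a set $P=\{p_1<\dots<p_r\}$ associate the list $(p_r-r,\dots,p_1-1)$. The family $\mathcal H_N$ consists of the triples of subsets of $\{1,\dots,N\}$, of any common size $0\le r\le N$, whose associated lists are admissible.

**(H1)** [13, Theorems 1 and 2]. The triple $(\alpha,\beta,\gamma)$ is admissible if and only if $\sum\gamma_i=\sum\alpha_i+\sum\beta_i$ and $\sum_R\gamma_i\le\sum_P\alpha_i+\sum_Q\beta_i$ for all $(P,Q,R)\in\mathcal H_N$.

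**(H2)** [12,14,19]. Suppose a real function on $\{iv_1+jv_2:0\le i\le j\le N\}$, with $i,j$ integers, satisfies (13) on every unit rhombus. Then its successive differences along the three sides, in the directions $v_1,v_2,v_3$, form an admissible triple.

Let $\mathbb K=\mathbb F_2(D)$, and let $\mathcal O$ be the discrete valuation ring of rational functions without a pole at $D=0$. A *lattice* is a finitely generated $\mathcal O$-submodule of a vector space over $\mathbb K$.

If lattices $L,L'$ span the same space, then $L$ has a basis $e_i$ such that the vectors $D^{d_i}e_i$ form a basis of $L'$. The integers $d_i$ are the *relative position* of $(L,L')$. By the Smith normal form, the sum of the $j$ smallest $d_i$ is the least order at $D=0$ of a $j\times j$ minor of a transition matrix.

**(H3)** [13, Theorem 7 and the remarks following it]. For every admissible integer triple $(\alpha,\beta,\gamma)$ there are lattices $L_1,L_2,L_3$, each spanning $\mathbb K^N$, such that $(L_1,L_2)$, $(L_2,L_3)$ and $(L_1,L_3)$ have relative positions $\alpha$, $\beta$ and $\gamma$.

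**(H4)** [15, Proposition 3.2]. Suppose decreasing lists $\alpha^-\le\alpha^+$, $\beta^-\le\beta^+$ and $\gamma$ satisfy (5). Then there is an admissible $(\alpha,\beta,\gamma)$ with $\alpha^-\le\alpha\le\alpha^+$ and $\beta^-\le\beta\le\beta^+$. If the given lists are integral, $\alpha$ and $\beta$ can be chosen integral.

### Delay Spectra of Binary Codes

Let $\xi_t$ be independent and uniform on $\mathbb F_2^d$. A Laurent polynomial vector $\sum_jw_jD^j$ represents the parity $\sum_jw_j\cdot\xi_{-j}$.

Every lattice in $\mathbb K^d$ has a basis of such vectors, because denominators with constant term 1 are units of $\mathcal O$. The parities of this basis, shifted in time, define a stationary process. Any collection of these processes is jointly finitely dependent and satisfies (1).

**Lemma 3.** *Let $X,Y$ arise in this way from lattices $L_X,L_Y$, and let $V$ be the intersection of their spans. The delay spectrum of $(X,Y)$ has one bit at each entry of the relative position of $(L_X\cap V,\,L_Y\cap V)$.*

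*Proof.* Let $M_X,M_Y$ be the $\mathbb F_2[D]$-spans of the chosen bases. Entropies of parities of fair bits are dimensions over $\mathbb F_2$, so

$$H(Y_0\mid\mathbf Y_{-1},\mathbf X_{-u})=\dim\frac{M_Y+D^uM_X}{DM_Y+D^uM_X}.$$

This quotient is annihilated by $D$ and is therefore unchanged by localization. We may thus replace $M_X,M_Y$ by $L_X,L_Y$. Similarly, $H(Y_0\mid\mathbf Y_{-1})=\dim L_Y/DL_Y$. Subtracting and using the modular law gives

$$T_{XY}(u)=\dim\frac{L_Y\cap D^uL_X}{DL_Y\cap D^uL_X}.$$

Both modules lie in $V$. In a basis exhibiting the relative position $(d_i)$, their exponents are $\max(d_i,u)$ and $\max(d_i+1,u)$. Hence $T_{XY}(u)=\#\{i:d_i\ge u\}$. ∎

### Realization of Integer Spectra

We need an interlacing property of invariant factors, of the kind known from Carlson's problem [13]. We include a direct proof.

**Lemma 4.** *Let $L,L'$ span a $k$-dimensional space $V$ and have relative position $\alpha$. Let $d_1\ge\dots\ge d_m$ be integers with $d_i\ge\alpha_i\ge d_{i+m-k}$. Then there are two lattices spanning an $m$-dimensional space containing $V$, in relative position $(d_i)$, that meet $V$ in $L$ and $L'$.*

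*Proof.* Put $\alpha_i=-\infty$ for $i>k$. The lists $\big(\max(\alpha_i,d_{i+m-j})\big)_{i\le j}$, for $j=k,\dots,m$, lead from $\alpha$ to $d$, and consecutive lists interlace. It therefore suffices to treat $m=k+1$.

Reindex in increasing order, so that $d_1\le\alpha_1\le d_2\le\dots\le\alpha_k\le d_{k+1}$. Let $e_i$ and $D^{\alpha_i}e_i$ be bases of $L$ and $L'$. Put

$$f_j=\sum_{i\le j}d_i-\sum_{i<j}\alpha_i\qquad(1\le j\le k+1).$$

Then $f_j$ is nondecreasing in $j$, and $f_j-\alpha_j$ is nonincreasing for $j\le k$.

Adjoin a new vector $e_{k+1}$ to $L$, and adjoin $\sum_jD^{f_j}e_j$ to $L'$. The intersections with $V$ are unchanged. A nonzero $j\times j$ minor of the new transition matrix has one of two orders:

- The order is $\sum_{l\in S}\alpha_l$ with $|S|=j$. This is at least $d_1+\dots+d_j$.
- The order is $f_i+\sum_{l\in S}\alpha_l$ with $|S|=j-1$ and $i\notin S$. For $i\ge j$ this is at least $f_j+\sum_{l<j}\alpha_l$. For $i<j$ it is at least $(f_j-\alpha_j)+\sum_{l\le j}\alpha_l$. Both bounds equal $d_1+\dots+d_j$.

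Equality occurs for $S=\{1,\dots,j-1\}$ and $i=j$. So the relative position is $(d_i)$. ∎

Now let integer-valued $\mu,\nu,\lambda$ satisfy (b) for $N=k$. By (H4) there is an admissible integer triple $(\alpha,\beta,\gamma)$ in which $\alpha$ and $\beta$ interlace the delays of $\mu$ and $\nu$ as in Lemma 4. Take $L_1,L_2,L_3$ in $V=\mathbb K^k$ from (H3).

By Lemma 4, extend $(L_1,L_2)$ to a pair $(L_X,L')$ whose relative position lists the delays of $\mu$. Likewise extend $(L_2,L_3)$ to $(L'',L_Z)$ for $\nu$. The quotients $L'/L_2$ and $L''/L_2$ are torsion-free, hence free. We can therefore write $L'=L_2\oplus U'$ and $L''=L_2\oplus U''$.

Inside $V\oplus\mathbb KU'\oplus\mathbb KU''$ set $L_Y=L_2\oplus U'\oplus U''$. This lattice meets the span of $L_X$ in $L'$ and the span of $L_Z$ in $L''$. Those two spans meet in $V$. By Lemma 3 the three spectra are $\mu,\nu,\lambda$.

Finally, choose coordinates in which $L_Y$ has the standard basis. Then $Y=\xi$, and $X,Z$ are sliding-window parities of $Y$. In particular, the three processes form a cascade. The construction also works for $k=0$, with $V=0$.

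### Realization of Arbitrary Finitely Supported Spectra

**Switching.** Take finitely many independent binary cascades as above, and numbers $\theta_j\in[0,1]$. Toss one independent coin for each cascade. With probability $\theta_j$ run the $j$th cascade for all time, and otherwise let its three processes emit a blank symbol forever.

Place the resulting processes side by side. Every sample of every process reveals all the coins, so the spectra are the $\theta_j$-weighted sums of the original spectra. Both (1) and the cascade property persist. By repeating cascades we obtain arbitrary nonnegative weights.

It remains to write any triple that satisfies (c) and is supported in $[-\ell,\ell]$, with $\ell$ an integer, as a nonnegative combination of realizable integer triples.

**A polyhedral cone.** Let $\mathcal K$ be the set of submodular, coordinatewise nondecreasing functions $G:\mathbb Z^3\to\mathbb R$ with the following properties:

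- $G(0)=0$, and $G(p+(1,1,1))-G(p)$ is a constant $k_G$.
- $G(p)$ is unchanged when each $p_i$ is replaced by $\max(p_i,\max_jp_j-\ell)$.

Such a function is determined by $k_G$ and its values on $\{-\ell,\dots,0\}^3$. Submodularity and monotonicity need only be checked on unit squares and edges, which give finitely many distinct inequalities. Thus $\mathcal K$ is a rational polyhedral cone.

For $G\in\mathcal K$, the increment $G(a,b,-\infty)-G(a,b-1,-\infty)$ is a nondecreasing function of $b-a$. It equals $0$ for $b-a\le-\ell$ and $k_G$ for $b-a>\ell$. Hence $G(a,b,-\infty)=\varphi_{\mu_G}(a,b)+\text{const}$ for a unique measure $\mu_G$ of mass $k_G$ on $[-\ell,\ell]$. Define $\nu_G$ and $\lambda_G$ similarly. These measures depend linearly on $G$, with integer coefficients.

Let $\mathcal P$ consist of the triples $(G,\mu,\nu)$ with $G\in\mathcal K$ and $\mu,\nu\ge0$ supported in $[-\ell,\ell]$, such that for all integers $t$

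$$\mu_G[t,\infty)\le\mu[t,\infty),\qquad\mu_G(-\infty,t]\le\mu(-\infty,t], \tag{16}$$

and likewise for $\nu_G$ and $\nu$. This is again a rational polyhedral cone, so it is generated by finitely many integer points.

Consider an integer point with $k_G>0$. Apply Lemma 2 to $\mu_G,\nu_G,\lambda_G$ with $N=k_G$. It shows that their delays form an admissible integer triple. Condition (16) is exactly the interlacing required in Lemma 4. The previous section therefore realizes $(\mu,\nu,\lambda_G)$, as it also does when $k_G=0$. By switching, $(\mu,\nu,\lambda_G)$ is realizable at every point of $\mathcal P$.

**Finding a point of the cone.** Let $(\mu,\nu,\lambda)$ satisfy (c), and fix $N$. By (H1), the admissible triples with entries in $[-\ell,\ell]$ form a rational polytope. Choose a rational triple $(\tilde\alpha,\tilde\beta,\tilde\gamma)$ in it whose entries are within $1/N$ of the eigenvalues in (6). Let $r$ be a common denominator.

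By (H3) there are lattices $L_1,L_2,L_3$ with relative positions $r\tilde\alpha,r\tilde\beta,r\tilde\gamma$. Define

$$G_N(a,b,c)=\frac{\varepsilon}{r}\operatorname{vol}\big(D^{-ra}L_1+D^{-rb}L_2+D^{-rc}L_3\big).$$

Here $\operatorname{vol}L=\dim L/L_0-\dim(L_1+L_2+L_3)/L_0$, for any sufficiently small lattice $L_0$ of full rank.

The lattice attached to $p\vee p'$ is the sum of those attached to $p$ and $p'$. The lattice attached to $p\wedge p'$ lies in their intersection. Hence $G_N$ is submodular. Moreover $D^{r\ell}L_i\subseteq L_j$ for all $i,j$. It follows that $G_N\in\mathcal K$, with $k_{G_N}=k$.

A basis adapted to $(L_1,L_2)$ gives

$$G_N(a,b,-\infty)=\varepsilon\sum_i\max(a,b-\tilde\alpha_i)+\text{const}.$$

Let $\chi(s)=\min(1,s_+)$, which is nondecreasing and 1-Lipschitz. Then

$$\mu_{G_N}[t,\infty)=\varepsilon\sum_i\chi(\tilde\alpha_i-t+1)\le\varepsilon\sum_i\chi(\alpha_i^+-t+1)+\varepsilon\le\mu[t,\infty)+2\varepsilon .$$

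The last step holds because at most $\mu[t,\infty)/\varepsilon+1$ slices have mean delay above $t-1$. The same argument with $\alpha^-$ bounds the lower tails. It applies equally to $\nu$ and $\lambda$.

All coordinate increments of $G_N$ lie in $[0,k]$, so a subsequence converges to some $G\in\mathcal K$ as $N\to\infty$. The limit satisfies (16) for all three measures. Since $\lambda_G$ and $\lambda$ have the same mass, the two tail bounds force $\lambda_G=\lambda$.

Thus $(G,\mu,\nu)\in\mathcal P$, and $(\mu,\nu,\lambda)$ is realizable. This completes the proof of Theorem 1. ∎
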